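# Robust Reinforcement Learning with Hidden States: Optimal Sample and Time Complexity under Total Variation Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust reinforcement learning for an agent that cannot observe the state. The model is a partially observable Markov decision process (POMDP) with $S$ states and $A$ actions. An adversary may perturb each transition by $\sigma$ in total variation, and the objective is the worst-case long-run average reward. Given a generative model for the nominal transitions, we show that
$$\Theta\Big(\frac{S}{\sigma\varepsilon^2}\Big)$$
samples per state-action pair are necessary and sufficient to learn an $\varepsilon$-optimal policy. The bounds match up to universal constants whenever $\sigma\le 1/2$ and $\log A\lesssim S$. They require no mixing, observability or span assumption. Our algorithm runs in time $|\mathcal M|^{O(1/(\sigma\varepsilon))}$ on a model of size $|\mathcal M|$, and we prove that this exponent is optimal under Gap-ETH. The main step is a structural result: some optimal history-dependent policy has continuation values of span $O(1/\sigma)$ after every history it can generate.

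**Keywords:** distributionally robust RL, robust POMDPs, sample complexity, average reward, fine-grained complexity

## 1 Introduction

Policies in reinforcement learning (RL) are often trained in a simulator and then deployed elsewhere. Two things change at deployment. The dynamics no longer agree exactly with the simulator, and the state, which the simulator exposes, must be inferred from sensors.

Robust Markov decision processes address the first change by optimizing against the worst kernel near the nominal one (Iyengar, 2005). POMDPs address the second. Robust POMDPs combine the two (Osogami, 2015; Nakao et al., 2021; Bovy et al., 2024).

There is reason to expect the combination to be very hard over long horizons. The optimal average reward of an ordinary POMDP cannot be approximated by any algorithm (Madani et al., 2003), and a small error in a transition probability can change it by a constant.

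On the other hand, Shi et al. (2023) found that robustness in total variation (TV) can make fully observed problems easier to learn. The adversary can always move mass $\sigma$ to the worst state, so the value function has span $O(1/\sigma)$ however long the horizon is. This paper asks: *does this effect survive when the state is hidden, and what do learning and planning then cost?*

### 1.1 Prior art and open questions

| State | Reference | Criterion | Samples per state-action pair |
|---|---|---|---|
| observed | Shi et al. (2023) | normalized discounted, $\sigma\ge1-\gamma$ | $\widetilde\Theta\big(1/(\sigma\varepsilon^2)\big)$ |
| observed | Yang et al. (2026) | average, unichain, robust bias span $H_\sigma$ | $\widetilde\Theta\big((H_\sigma+\sigma H_\sigma^2)/\varepsilon^2\big)$ |
| hidden | **This paper** | average, arbitrary model | $\Theta\big(S/(\sigma\varepsilon^2)\big)$ |

*Table 1. Minimax rates under TV uncertainty with a generative model, for small $\varepsilon$ and constant confidence.*

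- *Samples.* The first two results in Table 1 rely on stationary policies, each of which has a single value vector. A POMDP policy has one value vector per history, and their spans can grow linearly with the horizon. To our knowledge, no minimax rate is known for robust POMDPs. *Is there a bound free of the horizon, and what is the best one?*

- *Time.* General robust POMDPs inherit undecidability from POMDPs, since the uncertainty sets may be singletons (Latha et al., 2026). That reduction says nothing about a fixed positive radius. The adversary can then overwrite the state every $1/\sigma$ steps on average, which suggests that looking $\log(1/\varepsilon)/\sigma$ steps ahead might suffice. *What is the true exponent?*

### 1.2 Main contributions

**Optimal sample complexity.** We give a model-based algorithm that uses $O\big((S+\log(A/\delta))/(\sigma\varepsilon^2)\big)$ samples per pair (Theorem 1). We show that $\Omega(S/(\sigma\varepsilon^2))$ are necessary (Theorem 2). When $A\le S$, the total of $S^2A/(\sigma\varepsilon^2)$ is optimal even among adaptive sampling schemes. Hiding the state therefore costs a factor of $S$ and leaves the dependence on $\sigma$ and $\varepsilon$ unchanged.

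**Optimal time exponent.** Under Gap-ETH, the exponent $1/(\sigma\varepsilon)$ of our algorithm is optimal up to a constant, even when the model is known (Theorem 3). The logarithmic lookahead suggested above is thus insufficient.

**Technical novelty.** We start from the span argument of Shi et al. (2023, Lemma 6) and add three ingredients.

- *A span bound at every history.* We apply a barrier function to an equilibrium of the game between the agent and the adversary. This gives an optimal policy all of whose value vectors have span $O(1/\sigma)$.
- *A certificate that transfers between models.* A policy with bounded value vectors loses only $O(\eta/\sqrt\sigma)$ per step when each nominal row moves by $\eta$ in Hellinger distance. The statement is deterministic, so no union bound over policies or histories is needed.
- *An adversary that preserves memory.* In our hardness construction, side bets remove the adversary's gain from corrupting the hidden state. The model can then run a computation far longer than $1/\sigma$ steps.

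**Notation and paper organization.** We write $\Delta(\mathcal S)$ for the probability simplex, $e_s$ for the point mass at $s$, and $qf=\sum_s q(s)f(s)$. The Hellinger distance is $d_{\mathsf H}(p,q)=\|\sqrt p-\sqrt q\|_2$.

Section 2 defines the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 presents the main lemmas and the hard instances. Sections 6 and 7 cover related work and limitations. The appendices contain the remaining proofs.

## 2 Problem formulation

**Robust POMDPs.** A model $\mathcal M$ has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, of sizes $S,A,O$. It also has a nominal kernel $P^0$, an emission kernel $\mathbb O(o\mid s)$, and rewards $r(s,a)\in[0,1]$. We discard observations that no state emits. For $\sigma\in(0,1)$, let
$$\mathcal U^\sigma(p)=\{q\in\Delta(\mathcal S):\tfrac12\|q-p\|_1\le\sigma\}.$$

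Let $h_t=(o_0,a_0,\dots,o_{t-1},a_{t-1})$ be the history, with length $|h_t|=t$. Step $t$ proceeds as follows.

1. The agent sees $o_t\sim\mathbb O(\cdot\mid s_t)$ and draws $a_t\sim\pi(\cdot\mid h_t,o_t)$.
2. The reward $r_t=r(s_t,a_t)$ accrues.
3. Nature, which sees the entire past, chooses $q_t\in\mathcal U^\sigma(P^0_{s_t,a_t})$, and $s_{t+1}\sim q_t$.

This is the dynamic, agent-first semantics of Bovy et al. (2024).

**Values.** Define
$$V_T^\pi(s)=\inf_{\text{nature}}\mathbb E\Big[\sum_{t<T}r_t\,\Big|\,s_0=s\Big],\qquad g^\pi(s)=\liminf_{T\to\infty}\frac{V^\pi_T(s)}T,\qquad g^\star=\sup_\pi g^\pi(s).$$
Lemma 1 shows that $g^\star$ does not depend on $s$.

**Robust Bellman operator.** For a kernel $P$ and a function $f$ of histories and states, let
$$(\mathcal T^\pi_Pf)(h,s)=\sum_{o,a}\mathbb O(o\mid s)\,\pi(a\mid h,o)\Big[r(s,a)+\inf_{q\in\mathcal U^\sigma(P_{s,a})}q\,f(hoa,\cdot)\Big].\tag{1}$$
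For a fixed horizon $L$, backward induction gives the continuation values. They satisfy $V^\pi(h,\cdot)=0$ for $|h|=L$ and $V^\pi=\mathcal T^\pi_{P^0}V^\pi$ for $|h|<L$. In particular, $V^\pi(\emptyset,s)=V_L^\pi(s)$.

A history is *playable* under $\pi$ if each action in it has positive probability under $\pi$.

**Sampling mechanism and goal.** The learner knows $r$, $\mathbb O$ and $\sigma$. It receives $N$ independent draws from each row $P^0_{s,a}$. It must output a policy with $g^{\widehat\pi}(s)\ge g^\star-\varepsilon$ for all $s$.

## 3 Model-based algorithm: span-constrained block planning

A *block policy* repeats an $L$-step policy and clears its memory after each block. Throughout, set $B=100/\sigma$.

**Definition 1.** A block policy $\pi$ is *$c$-certified for $P$* if there is a function $\Phi$ on playable histories and states such that
$$|\Phi|\le B,\qquad \Phi(h,\cdot)=0\ \text{ for }|h|\in\{0,L\},\qquad \Phi+c\le\mathcal T^\pi_P\Phi\ \text{ for }|h|<L.\tag{2}$$

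Let $\widehat P$ be the kernel of empirical frequencies. We search for a certified policy in sequence form (Koller et al., 1996). The variable $x(h)\ge0$ is the product of the action probabilities along $h$, and $w(h,s)$ represents $x(h)\Phi(h,s)$. The constraints are
$$\begin{gathered}
x(\emptyset)=1,\qquad \sum_a x(hoa)=x(h),\qquad w(h,\cdot)=0\ \text{ for }|h|=L,\\
w(h,s)+c\,x(h)\le\sum_{o,a}\mathbb O(o\mid s)\Big[x(hoa)\,r(s,a)+\inf_{q\in\mathcal U^\sigma(\widehat P_{s,a})}q\,w(hoa,\cdot)\Big]\quad\text{for }|h|<L.
\end{gathered}\tag{3}$$
For fixed $c$, these become linear after adding auxiliary variables. This follows from the duality formula (Iyengar, 2005, Lemma 4.3)
$$\inf_{q\in\mathcal U^\sigma(p)}qf=\max_{f'\le f}\big\{pf'-\sigma(\max f'-\min f')\big\}.$$

> **Algorithm 1.** Set $L=\lceil2/(\sigma\varepsilon)\rceil$.
>
> 1. Maximize $\min_sw(\emptyset,s)$ subject to (3) with $c=0$. Let $\widehat c$ be the optimum divided by $L$.
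> 2. Find a solution of (3) with $c=\widehat c$ that also satisfies $w(\emptyset,\cdot)=0$ and $|w(h,s)|\le Bx(h)$.
> 3. Output the block policy $\widehat\pi(a\mid h,o)=x(hoa)/x(h)$.

The infimum in (3) is positively homogeneous in $w$. Hence Step 1 computes $\max_\pi\min_sV_L^\pi(s)$ in the empirical model, and the solutions of Step 2 correspond exactly to the $\widehat c$-certified policies. Lemma 2 will show that Step 2 is always feasible.

## 4 Theoretical guarantees

### 4.1 Sample complexity: hiding the state costs a factor of $S$

**Theorem 1 (Upper bound).** There is a universal constant $C$ with the following property. Let $\sigma,\varepsilon,\delta\in(0,1)$ and
$$N\ge C\,\frac{S+\log(A/\delta)}{\sigma\varepsilon^2}.$$
Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$V_T^{\widehat\pi}(s)\ge T(g^\star-\varepsilon)-\frac{200}\sigma\qquad\text{for all }T\text{ and }s.\tag{4}$$
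In particular, $\widehat\pi$ is $\varepsilon$-optimal. The running time is polynomial in the input length and $(2AO)^{1/(\sigma\varepsilon)}$.

**Remark 1.** By Lemma 1, no policy has $V_T^\pi(s)>Tg^\star+1/\sigma$. So $\widehat\pi$ is also within $2\varepsilon$ per step of optimal at every finite horizon $T\ge201/(\sigma\varepsilon)$.

**Remark 2.** Suppose the emissions are also unknown, and the TV ball surrounds the joint law of the next state and observation. Storing the observation in the state reduces this model to ours. Theorem 1 then holds with $SO$ in place of $S$.

**Theorem 2 (Lower bound).** There is a universal constant $c_0>0$ with the following property. For $S\ge10$, $A\ge2$, $\sigma\le1/2$ and $\varepsilon\le1/256$, there is a family of models that differ only in $P^0$. On some member of this family, a learner fails to be $\varepsilon$-optimal with probability at least $1/7$ if either

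- it draws $N\le c_0S/(\sigma\varepsilon^2)$ samples per pair, or
- it draws at most $c_0S^2\min\{A,S\}/(\sigma\varepsilon^2)$ samples in total, at adaptively chosen pairs.

**Comparison with simpler bounds.** A direct simulation lemma on blocks of length $L$ loses $L\max_{s,a}\|\widehat P_{s,a}-P^0_{s,a}\|_1$ per step. It therefore needs $N\asymp S/(\sigma^2\varepsilon^4)$. Theorem 1 improves this by a factor of $1/(\sigma\varepsilon^2)$. Its sample bound does not involve the number of observations.

### 4.2 Time complexity: the exponent $1/(\sigma\varepsilon)$ is necessary

We use randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $v$ variables and $O(v)$ clauses. It asserts that, for some $\kappa,c_g>0$, no $O(2^{c_gv})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\kappa$ fraction of the clauses.

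Let $|\mathcal M|$ denote the length of an explicit description of the model.

**Theorem 3 (Computational lower bound).** Assume Gap-ETH. There are constants $c_1,\varepsilon_0>0$ such that the following holds for every fixed rational $\sigma\le1/2$ and $\varepsilon\le\varepsilon_0$. No algorithm running in time $O(|\mathcal M|^{c_1/(\sigma\varepsilon)})$ can, with probability at least $0.9$,

- estimate $g^\star$ within $\varepsilon$, or
- output a policy that satisfies (4) and can be executed within the same time bound per step.

Under ETH alone, for any fixed rational $\sigma\le 1/2$ and any $\beta\in(0,1)$, no deterministic algorithm with input $(\mathcal M,\varepsilon)$ estimates $g^\star$ within $\varepsilon$ in time $|\mathcal M|^{O(\varepsilon^{\beta-1})}$.

## 5 Analysis for robust POMDPs

### 5.1 Preliminaries of the analysis

Two distributions are within $\sigma$ in TV exactly when they dominate a common measure of mass $1-\sigma$. Hence
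$$\mathcal U^\sigma(p)=(1-\sigma)\,\mathcal Q(p)+\sigma\Delta(\mathcal S),\qquad\mathcal Q(p)=\{q\in\Delta(\mathcal S):(1-\sigma)q\le p\}.\tag{5}$$
We interpret the second term as a *reset*: with probability $\sigma$, nature chooses the next state freely. A *reset model* is a model whose uncertainty sets are $(1-\sigma)\mathcal Q_{s,a}+\sigma\Delta(\mathcal S)$ for arbitrary polytopes $\mathcal Q_{s,a}\subseteq\Delta(\mathcal S)$. Put
$$\underline v_n=\max_\pi\min_sV_n^\pi(s),\qquad\overline v_n=\max_\pi\max_sV^\pi_n(s).$$

The following lemma is a direct adaptation of the span argument of Shi et al. (2023). Its proof is in Appendix A.

**Lemma 1.** In any reset model, $g^\star$ is independent of the initial state, and
$$ng^\star-1/\sigma\le\underline v_n\le ng^\star\le\overline v_n\le ng^\star+1/\sigma\qquad\text{for all }n.$$

### 5.2 Proof of the upper bound: Theorem 1

For stationary policies in an observed MDP, Shi et al. bound the span of every policy's value. The analogous claim is false here. A policy that uses its first observation to choose between earning 1 forever and earning 0 forever can have span $L$. The next lemma shows that optimality never requires a large span.

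**Lemma 2 (Span at every history).** In any reset model and for any $L$, there is an $L$-step policy $\pi$ with $\min_sV_L^\pi(s)=\underline v_L$ and
$$-95/\sigma\le V^\pi(h,s)-(L-|h|)g^\star\le1/\sigma$$
for every playable history $h$ and every state $s$.

This policy is $c$-certified with $c=\underline v_L/L$. To see this, take $\Phi(h,s)=V^\pi(h,s)-(L-|h|)c$ for $h\ne\emptyset$, and $\Phi(\emptyset,\cdot)=0$. Lemma 1 gives $0\le(L-|h|)(g^\star-c)\le1/\sigma$, so $|\Phi|\le B$. The inequality in (2) holds at the root because $V_L^\pi\ge Lc$, and it is an equality elsewhere.

**Lemma 3 (Transfer).** Let $\pi$ be $c$-certified for $P$, with $c\in[0,1]$. Suppose $d_{\mathsf H}(P_{s,a},P'_{s,a})\le\eta$ for all $(s,a)$, where $\eta>0$. Then, in the model with nominal kernel $P'$,
$$V_T^\pi(s)\ge T\big(c-1800\,\eta/\sqrt\sigma\big)-2B\qquad\text{for all }T\text{ and }s.$$

Both lemmas are proved in Appendix B.

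*Proof of Theorem 1.* Let $\widehat p$ be the empirical law of $N$ draws from a distribution $p$ on $S$ points. Agrawal (2020) shows that
$$\mathbb E\exp\big(t\,\mathsf{KL}(\widehat p\,\|\,p)\big)\le(1-t/N)^{-(S-1)}\qquad\text{for }0\le t<N.$$
Take $t=N/2$, use $d_{\mathsf H}^2\le\mathsf{KL}$, and apply Markov's inequality and a union bound. With probability at least $1-\delta$,
$$\max_{s,a}d_{\mathsf H}^2(\widehat P_{s,a},P^0_{s,a})\le\eta^2:=\frac{2\big(S+\log(SA/\delta)\big)}N.$$
For $C$ large enough, $1800\,\eta/\sqrt\sigma\le\varepsilon/4$.

Let $\widehat g^\star$ be the optimal gain of the empirical model. For each $n$, Lemma 2 gives a policy that is $(\underline v_n/n)$-certified for $P^0$. Transferring it to $\widehat P$ and letting $n\to\infty$ gives $\widehat g^\star\ge g^\star-\varepsilon/4$.

By Lemma 2 applied to $\widehat P$, Step 2 of the algorithm is feasible. By Lemma 1,
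$$\widehat c\ge\widehat g^\star-\frac1{\sigma L}\ge g^\star-\frac{3\varepsilon}4.$$
Transferring $\widehat\pi$ from $\widehat P$ to $P^0$ gives (4). Both linear programs have size polynomial in $S$ and $(2AO)^L$. ∎

### 5.3 Construction of hard instances: Theorems 2 and 3

In the hard instances of Shi et al. (2023), nature spends its budget cancelling a transition to a rewarding state. We use this device in every row.

Both constructions contain a state $\top$ with reward 1 and have the form
$$P^0_{s,a}=K_{s,a}+\sigma e_\top,\qquad K_{\top,a}=(1-\sigma)e_\top,\tag{6}$$
where each $K_{s,a}$ is a nonnegative vector of mass $1-\sigma$. Nature may then play $K_{s,a}+\sigma\nu$ for any $\nu\in\Delta(\mathcal S)$.

Let $W^\pi(h,s)$ be the expected total reward from $(h,s)$ when the state follows $K$ and the process stops with the remaining probability $\sigma$ after each step.

**Lemma 4.** Under (6), let $w_t=\min_{|h|=t,\,s}W^\pi(h,s)$. Then $g^\pi(s)\ge\liminf_T\frac\sigma T\sum_{t=1}^Tw_t$ for all $s$.

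#### The instance for Theorem 2

Let $m=\lfloor S/5\rfloor$, $k=\min\{A,m\}$ and $\Delta=128\varepsilon\le1/2$. The unknown parameter is $\theta\in\{\pm1\}^{[m]\times[k]\times[m]}$. In a final state, action 1 represents the guess $+1$, and every other action represents the guess $-1$.

| State | Observation | Reward | Row of $K$ |
|---|---|---|---|
| idle state $0$ | its own symbol | $0$ | $(1-2\sigma)e_0+\sigma\nu$ |
| worker $i\in[m]$ | $(i,a)$, with $a$ uniform on $[k]$ | $1$ | $(1-2\sigma)\nu+\sigma\lambda$ |
| inspector $a\in[k]$ | $(i,a)$, with $i$ uniform on $[m]$ | $\frac12+\frac12\mathbf 1\{\text{action}=a\}$ | $(1-2\sigma)\nu+\sigma\lambda$ |
| final $(j,y)\in[m]\times\{\pm1\}$ | $j$ | $\frac12+\frac12\mathbf 1\{\text{guess}=y\}$ | $(1-\sigma)e_{(j,y)}$ |

Here $\nu$ is the equal mixture of a uniform worker and a uniform inspector. For worker $i$ and action $a\le k$,
$$\lambda(j,y)=\frac{1+y\Delta\theta_{i,a,j}}{2m}.$$
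In every other case, $\lambda$ is uniform on the final states. Unused states have reward 1 and move to $\top$. They share one additional observation with $\top$.

The agent cannot tell workers from inspectors. The inspectors therefore force it to use all $k$ actions, which makes all $m^2k$ signs relevant.

#### The instance for Theorem 3

Take a formula with $v$ variables and $J$ clauses. Split the variables into $k\ge1$ blocks of at most $\lceil v/k\rceil$ variables, numbered $0,\dots,k-1$. Put $R=\lceil1/\sigma\rceil$ and $\Lambda=k+R$.

*Letters and tokens.* A letter is a pair $\omega=(n,\xi)$ with $0\le n<\Lambda$. If $n<k$, then $\xi$ is an assignment to block $n$. Otherwise $\xi$ is empty.

A token is a triple $\tau=(j,i,f)\in[J]\times[\Lambda]\times\{0,1\}$, consisting of a clause, a clock and a flag. Let $\mathrm{sat}_j(\xi)$ indicate that $\xi$ makes some literal of clause $j$ true. Reading $\omega$ turns $\tau$ into
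$$\tau^+=\begin{cases}(j,\,1,\,\mathrm{sat}_j(\xi))&\text{if }n=0,\\(j,\,i+1,\,f\vee\mathrm{sat}_j(\xi))&\text{if }n=i,\\(j,\,\Lambda,\,0)&\text{otherwise.}\end{cases}$$
Define the payoff and, for a bit $z$, the claimed value:
$$\rho(\tau,\omega)=f\cdot\mathbf 1\{n=i\ge k\},\qquad \mathrm{val}(\tau,z)=\min\{R,\Lambda-i\}\cdot(f\vee z).$$

*States and observations.* Apart from $\top$, a state is $(x,\tau_1,\tau_2,\tau_3,d)$, with a stage $x\in\{0,1,2,3\}$ and a decoy $d\in[J]$. Stage 1 displays the clause of $\tau_1$, and stage 2 displays the clause of $\tau_2$. Stages 0 and 3 display $d$. The state $\top$ displays clause 1.

*Actions and transitions.* An action is a pair $(\omega,z)$. Under $K$, all three tokens read $\omega$. With probability $1-2\sigma$, nothing else changes. With probability $\sigma$, the stage advances to $\min\{x+1,3\}$ and $d$ is redrawn uniformly. An advance from stage 0 also permutes the tokens uniformly at random.

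*Rewards.* The reward is $\frac14+\frac12\mathbf 1\{x\ge1\}+y/32$, where
$$y=\begin{cases}-\sigma\,\mathrm{val}(\tau_1^+,z)&\text{if }x=1,\\ \rho(\tau_3,\omega)+2\sigma\,\mathrm{val}(\tau_2^+,z)&\text{if }x=2,\\0&\text{otherwise.}\end{cases}\tag{7}$$
Since $\sigma R\le3/2$, we have $|y|\le4$, so rewards lie in $[0,1]$. The two terms containing $\mathrm{val}$ are the side bets.

Appendices C and D analyze these instances.

## 6 Other related works

**Long-run partially observed control.** Approximation algorithms are known under structural conditions on the nominal model. Examples are a Doeblin condition on beliefs (Chatterjee et al., 2026) and revealing observations (Asadi et al., 2026). In the games of Chatterjee et al., both players have the same information. Here nature sees the state, and its moves are hidden.

**Learning and planning in POMDPs.** Lee et al. (2023) show that access to latent states during training makes episodic, non-robust POMDPs learnable, with bounds polynomial in the horizon. Golowich et al. (2023) obtain quasi-polynomial planning under an observability assumption.

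**Techniques from earlier work.** Span constraints in average-reward RL appear in Bartlett and Tewari (2009) and Fruit et al. (2018). The quadratic potential in Lemma 3 is a form of the total-variance argument of Azar et al. (2013). Bounding a difference of means by Hellinger distance and variance is standard. Hiding a random clause while the agent announces an assignment goes back to Papadimitriou and Tsitsiklis (1987). Our side bets are related to potential-based reward shaping (Ng et al., 1999).

## 7 Discussions

For TV-robust POMDPs, we have determined the number of samples needed per state-action pair and, under Gap-ETH, the exponent of the running time. Both are tight up to constants. Three questions remain open.

- *Adaptive sampling with many actions.* For $A\gg S$, our bounds on the total number of adaptive samples do not match.
- *Large radii.* Our lower bounds assume $\sigma\le1/2$.
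- *Static uncertainty.* Our policy's guarantee also holds against a nature that commits to one kernel. The optimal value can then be larger, and we do not characterize it.

## Appendix A. Proof of the preliminaries

### A.1 Proof of Lemma 1

After its first step, any policy continues as an $(n-1)$-step policy. Nature can send the reset mass to the worst state of that continuation. Therefore
$$\overline v_n\le1+(1-\sigma)\overline v_{n-1}+\sigma\underline v_{n-1}.$$
Rewards are nonnegative, so $\underline v_n\ge\underline v_{n-1}$. Subtracting gives
$$\overline v_n-\underline v_n\le1+(1-\sigma)(\overline v_{n-1}-\underline v_{n-1}),$$
and hence $\overline v_n-\underline v_n\le1/\sigma$.

Concatenating maximin policies shows that $\underline v_{n+n'}\ge\underline v_n+\underline v_{n'}$. Bounding every continuation after $n$ steps by $\overline v_{n'}$ shows that $\overline v_{n+n'}\le\overline v_n+\overline v_{n'}$.

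By Fekete's lemma, $\underline v_n/n$ converges to its supremum and $\overline v_n/n$ converges to its infimum. The two limits coincide, and the stated inequalities hold for their common value.

No policy has gain above this value. Repeating an $n$-step maximin policy has gain at least $\underline v_n/n$ from every state. So the common value is $g^\star$. ∎

### A.2 Proof of Lemma 4

We have $0\le W^\pi(h,s)\le1/\sigma=W^\pi(h,\top)$. For $f=W^\pi(h,\cdot)$ and $q\in\mathcal U^\sigma(P^0_{s,a})$, it follows that
$$qf\ge P^0_{s,a}f-\sigma(\max f-\min f)=K_{s,a}f+\sigma\min f.$$
Under any strategy of nature, the one-step recursion for $W^\pi$ then gives
$$\mathbb E\big[r_t+W^\pi(h_{t+1},s_{t+1})\big]\ge\mathbb E\big[W^\pi(h_t,s_t)\big]+\sigma w_{t+1}.$$
Summing over $t$ yields $V_T^\pi(s)\ge\sigma\sum_{t=1}^Tw_t-1/\sigma$. ∎

## Appendix B. Proof of the lemmas for Theorem 1

### B.1 Proof of Lemma 2

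**Step 1: a perturbed game.** Fix $\zeta\in(0,1-\sigma)$. Replace each $\mathcal Q_{s,a}$ by $(1-\zeta)\mathcal Q_{s,a}+\zeta\,\mathrm{Unif}(\mathcal S)$. This is again a reset model. Until Step 5, all values refer to it.

Consider the following $L$-step zero-sum game. With probability $1-\zeta\ge\sigma$, nature chooses $s_0$, and we count this as a reset. Otherwise $s_0$ is uniform. After each action, chance declares a reset with probability $\sigma$. On a reset, nature chooses the next state. Otherwise it chooses a vertex of the perturbed polytope, and the next state is drawn from that vertex.

The game is finite and has perfect recall, so it has an equilibrium in behavioral strategies (Kuhn, 1953). Let $\pi$ be the agent's equilibrium strategy. All probabilities below refer to equilibrium play.

After any history of positive probability, every state has positive probability. The histories of positive probability are therefore exactly the playable ones.

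**Step 2: properties of the equilibrium.** Let $\mathcal F_t$ be the full past up to and including $s_t$. Let $\mathcal G_t$ also include $o_t$ and $a_t$, so that $h_{t+1}$ is $\mathcal G_t$-measurable. Define the deficits
$$D(h,s)=(L-|h|)g^\star+\frac1\sigma-V^\pi(h,s),\qquad u(h)=\max_sD(h,s),\qquad D_t=D(h_t,s_t).$$
Lemma 1 gives $D\ge0$. We claim that, almost surely:

- (a) $D_t\le\mathbb E[D_{t+1}\mid\mathcal F_t]+1$ for $t<L$;
- (b) if $s_t$ results from a reset, then $D_t=u(h_t)$;
- (c) $\mathbb E[D_t\mid h_t]\le2/\sigma$.

The process $V^\pi(h_t,s_t)+\sum_{i<t}r_i$ is a submartingale under every strategy of nature. Nature's equilibrium strategy attains the minimum expected reward against $\pi$, so each of its choices attains the corresponding minimum almost surely. The process is therefore a martingale, and resets select minimizers of $V^\pi(h_t,\cdot)$. This proves (b). It also gives $D_t=\mathbb E[D_{t+1}+g^\star-r_t\mid\mathcal F_t]$, which proves (a).

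By the martingale property, $\mathbb E[V^\pi(h_t,s_t)\mid h_t]$ is the agent's expected remaining reward. At $h_t$, the agent could switch to a maximin policy and secure $\underline v_{L-t}\ge(L-t)g^\star-1/\sigma$. Such a switch cannot be profitable at equilibrium. This proves (c).

**Step 3: choosing a barrier.** Let $u^\star$ be the maximum of $u(h)$ over playable histories. For $b>u^\star$, define
$$\varphi_b(x)=\frac b{b-x},\qquad F(b)=\max_{h\text{ playable}}\mathbb E\big[\varphi_b(D_{|h|})\,\big|\,h\big].$$
Given any playable $h$, the current state results from a reset with probability at least $\sigma$. So (b) gives $F(b)\ge\sigma\varphi_b(u^\star)$.

The function $F$ is continuous. It tends to $\infty$ as $b\downarrow u^\star$, and to 1 as $b\to\infty$. Fix $b$ with $F(b)=6$ and write $\varphi=\varphi_b$. We will show that $\sigma b<96$, which implies $u^\star<96/\sigma$.

Suppose instead that $\sigma b\ge96$. From $\sigma\varphi(u^\star)\le6$ we get $b-u^\star\ge\sigma b/6\ge16$. Consequently, for $0\le y\le u^\star$,
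$$\varphi(y+1)-\varphi(y)=\frac b{(b-y)(b-y-1)}\le\frac2b\,\varphi(y)^2.\tag{8}$$
Direct calculation also gives, for $x,y<b$,
$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y)=\frac{(\varphi(x)-\varphi(y))^2}{\varphi(x)}\ge\big(\varphi(x)-2\varphi(y)\big)_+.\tag{9}$$

**Step 4: a contradiction at the maximizing history.** Let $h$ attain $F(b)=6$, and put $t=|h|$. Terminal histories have $D=1/\sigma$ and $\varphi(1/\sigma)<6$, so $t<L$.

In this step, all expectations are conditional on $h_t=h$. Put
$$Y=\mathbb E[D_{t+1}\mid\mathcal G_t],\qquad U=\varphi\big(u(h_{t+1})\big).$$
Then $\varphi(Y)\le U$. Jensen's inequality and the definition of $F$ give $\mathbb E[\varphi(Y)\mid h_{t+1}]\le6$. Hence $\mathbb E[\varphi(Y)^2]\le6\,\mathbb EU$.

By (a), Jensen's inequality and (8),
$$6=\mathbb E\varphi(D_t)\le\mathbb E\varphi(Y+1)\le\mathbb E\varphi(Y)+\frac{12}b\,\mathbb EU.\tag{10}$$
Since $b\ge96$ and $\varphi(Y)\le U$, this implies $\mathbb EU\ge16/3$.

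Next apply (9) with $x=D_{t+1}$ and $y=Y$. The linear term has mean zero. Given $\mathcal G_t$, a reset occurs with probability $\sigma$, and then $\varphi(D_{t+1})=U$ by (b). Thus
$$6\ge\mathbb E\varphi(D_{t+1})\ge\mathbb E\varphi(Y)+\sigma\,\mathbb E\big(U-2\varphi(Y)\big)_+.$$

By (c) and Markov's inequality, $\mathbb P(Y\le4/\sigma\mid h_{t+1})\ge1/2$. On this event, $\varphi(Y)\le4/3$. Since $U$ is a function of $h_{t+1}$,
$$6\ge\mathbb E\varphi(Y)+\frac\sigma2\Big(\mathbb EU-\frac83\Big)\ge\mathbb E\varphi(Y)+\frac\sigma4\,\mathbb EU.\tag{11}$$
Comparing (10) and (11) gives $\sigma b\le48$, a contradiction. Therefore $0\le D(h,s)\le96/\sigma$ at every playable history and every state.

**Step 5: removing the perturbation.** The value of the game is at least $\underline v_L$ and at most $\min_sV^\pi(\emptyset,s)+\zeta L$. Let $\zeta\to0$ along a sequence on which the equilibrium policies converge.

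Finite-horizon values are jointly continuous in the policy and $\zeta$. The optimal gains also converge, because Lemma 1 bounds $|g^\star-\underline v_n/n|$ by $1/(\sigma n)$ uniformly in $\zeta$. A history that is playable under the limit policy is playable under all but finitely many policies in the sequence. Both conclusions of the lemma therefore pass to the limit. ∎

### B.2 Proof of Lemma 3

**Step 1: one transition.** Let $d_{\mathsf H}(p,p')\le\eta$, $q'\in\mathcal U^\sigma(p')$ and $|f|\le B$. We show that
$$q'f\ge\inf_{q\in\mathcal U^\sigma(p)}qf-2\eta\sqrt{\mathrm{Var}_{q'}(f)}-\epsilon_1,\qquad \epsilon_1:=4B\eta\sqrt\sigma+4B\eta^2.\tag{12}$$

By (5), we can write $q'(s)=\chi(s)p'(s)+\sigma\nu(s)$, where $0\le\chi\le1$, $p'\chi=1-\sigma$ and $\nu\in\Delta(\mathcal S)$. Consider the channel that keeps $s$ with probability $\chi(s)$ and otherwise redraws it from $\nu$. It maps $p'$ to $q'$. Let $q_1$ be the image of $p$, and let $\sigma_1$ be the probability of a redraw under $p$.

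Apply data processing to the channel's output and to the indicator of a redraw. This gives
$$d_{\mathsf H}(q_1,q')\le\eta,\qquad|\sqrt{\sigma_1}-\sqrt\sigma|\le\eta.$$
So $q_1$ is within $\sigma+2\eta\sqrt\sigma+\eta^2$ of $p$ in TV. Moving along the segment from $q_1$ to $p$, we reach $\mathcal U^\sigma(p)$ within TV distance $2\eta\sqrt\sigma+\eta^2$. Hence
$$q_1f\ge\inf_{q\in\mathcal U^\sigma(p)}qf-2B(2\eta\sqrt\sigma+\eta^2).$$
By the Cauchy–Schwarz and triangle inequalities,
$$|q'f-q_1f|\le\eta\,\big\|(\sqrt{q'}+\sqrt{q_1})\,(f-q'f)\big\|_2\le2\eta\sqrt{\mathrm{Var}_{q'}(f)}+2B\eta^2,$$
where the product inside the norm is entrywise. These two bounds prove (12).

**Step 2: absorbing the variance.** Note that $1800\,\eta/\sqrt\sigma=18\eta B\sqrt\sigma\ge18\eta\sqrt B$. The lemma is therefore trivial unless $\eta\sqrt B\le1/2$, which we now assume.

Fix a strategy of nature in the model $P'$. Let $X_t$ be $\Phi$ evaluated at the history of the current block and $s_t$. This is unambiguous at block boundaries, where $\Phi=0$. Write
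$$\mu_t=\mathbb E[X_{t+1}\mid\mathcal F_t],\qquad v_t=\mathrm{Var}(X_{t+1}\mid\mathcal F_t),\qquad\bar r_t=\mathbb E[r_t\mid\mathcal F_t].$$
Put $\lambda=\eta/\sqrt B$, so that $\lambda\le1/(2B)$. Combining (2), (12), Jensen's inequality and the law of total variance gives
$$\mu_t-X_t\ge c-\bar r_t-2\eta\sqrt{v_t}-\epsilon_1\ge c-\bar r_t-\frac{\lambda v_t}2-\frac{2\eta^2}\lambda-\epsilon_1.$$

Let $\psi(x)=x+\lambda x^2$. On $[-B,B]$ we have $0\le\psi'\le2$ and $|\psi'-1|\le2\lambda B$. Since $|c-\bar r_t|\le1$,
$$\begin{aligned}\mathbb E[\psi(X_{t+1})\mid\mathcal F_t]&=\psi(\mu_t)+\lambda v_t\\&\ge\psi(X_t)+\psi'(X_t)(\mu_t-X_t)+\lambda v_t\\&\ge\psi(X_t)+c-\bar r_t-2\lambda B-\frac{4\eta^2}\lambda-2\epsilon_1.\end{aligned}$$
The three error terms sum to
$$6\eta\sqrt B+8B\eta\sqrt\sigma+8B\eta^2\le18\eta B\sqrt\sigma.$$
Sum over $t<T$, and use $\psi(X_0)=0$ and $\psi(X_T)\le2B$. ∎

## Appendix C. Proof of the sample lower bound: Theorem 2

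Call workers and inspectors *active*. At an active step, the agent *obeys* if it plays $a$ after observing $(i,a)$.

**Step 1: the value of an informed policy.** Consider the policy that always obeys. On observing $j$, it guesses $\theta_{i,a,j}$, where $(i,a)$ is the last pair observed. It acts arbitrarily otherwise.

Given an active observation, the state is a worker with probability $1/2$. So the policy earns 1 per active step and, in expectation, $3/4+\Delta/8$ per final step.

Started from the idle state, the stopped process spends $1/(4\sigma)$ expected steps in each of the active and final phases. Hence, for every $h$,
$$\sigma W^\pi(h,0)=G:=\frac14+\frac14\Big(\frac34+\frac\Delta8\Big)\le\frac12.$$
From every other state, $K$ never reaches the idle state and all rewards are at least $1/2$. There $\sigma W^\pi\ge1/2$. Lemma 4 gives $g^\star\ge G$.

**Step 2: a good policy estimates $\theta$.** Fix any policy $\pi$. Start in state 0, and let nature always reset to state 0.

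The phase (idle, active or final) is a Markov chain with stationary law $(1/2,1/4,1/4)$, regardless of the actions. The label $y$ is never observed, so the joint law of observations and actions does not depend on $\theta$.

Assign to each final step the index $z=(i,a,j)$, formed from the last active observation and the current observation. This index is uniform. Let $p_T(z,\cdot)$ be the law of the agent's guess at a uniformly random time before $T$, conditional on that time being a final step with index $z$. It depends only on $\pi$ and $T$.

We compare rewards with those in Step 1.

- A disobedient step loses $1/4$ in expectation.
- No final step has conditional expected reward above $3/4+\Delta/8$.
- In a final phase entered by obeying, each guess $-\theta_z$ loses $\Delta/4$ in expectation.

A disobedient step starts a final phase with probability $\sigma$, and that phase has mean length $1/\sigma$. It thus produces at most one final step in expectation. Since $\Delta\le1$, its loss of $1/4$ covers a charge of $\Delta/4$ for every such final step. Therefore
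$$g^\star-g^\pi(0)\ge\frac\Delta{16}X,\qquad X:=\limsup_{T\to\infty}\frac1{m^2k}\sum_zp_T(z,-\theta_z)\in[0,1].\tag{13}$$

**Step 3: testing the signs.** We follow Assouad's method (Tsybakov, 2009). Let $\theta$ be uniform. Suppose the learner draws at most $n$ samples from the $mk$ rows that depend on $\theta$. Let $N_{i,a}$ count the samples at worker $i$ and action $a$. Let $\theta^z$ be $\theta$ with coordinate $z=(i,a,j)$ flipped.

The chain rule for relative entropy, which allows adaptive sampling, gives
$$\mathsf{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^z})=\mathbb E_\theta[N_{i,a}]\,\frac\sigma m\,\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3\sigma\Delta^2}m\,\mathbb E_\theta[N_{i,a}].$$
The average over $z$ is at most $3\sigma\Delta^2n/(m^2k)$.

Suppose $n\le m^2k/(6\sigma\Delta^2)$. By Pinsker's and Jensen's inequalities, the average TV distance between $\mathbb P_\theta$ and $\mathbb P_{\theta^z}$ is at most $1/2$. Moreover,
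$$\mathbb E_\theta\,p_T(z,-\theta_z)+\mathbb E_{\theta^z}\,p_T(z,\theta_z)\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^z}).$$
So the average inside (13) has expectation at least $1/4$ for all large $T$.

The reverse Fatou lemma gives $\mathbb EX\ge1/4$, and hence $\mathbb P(X>1/8)\ge1/7$. On this event, the gap in (13) exceeds $\Delta/128=\varepsilon$. Some fixed $\theta$ therefore has failure probability at least $1/7$.

This proves the adaptive bound. For the bound per pair, take $n=Nmk$. ∎

## Appendix D. Proof of the computational lower bound: Theorem 3

**Step 1: satisfiable formulas have $g^\star\ge\frac12+\frac R{256\Lambda}$.** Fix a satisfying assignment. Let $\omega_t$ be the letter with index $t\bmod\Lambda$ that carries the corresponding block of this assignment, if there is one.

Let $n_t\in[\Lambda]$ be congruent to $t$ modulo $\Lambda$. Let $z_t(j)$ indicate that some block with index between $n_t$ and $k-1$ satisfies clause $j$. Consider the policy that plays $(\omega_t,z_{t+1}(o_t))$ at time $t$.

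For a token $\tau=(j,i,f)$, define
$$\alpha_t(\tau)=\mathrm{val}(\tau,z_t(j))\cdot\mathbf 1\{i=n_t\}.$$
After reading $\omega_t$, a token has clock $n_{t+1}$ or $\Lambda$. So $\mathrm{val}(\tau^+,z_{t+1}(j))=\alpha_{t+1}(\tau^+)$. Moreover, *every* token satisfies
$$\rho(\tau,\omega_t)+\alpha_{t+1}(\tau^+)=\alpha_t(\tau)+c_t,\qquad c_t:=R\cdot\mathbf 1\{\Lambda\text{ divides }t\}.\tag{14}$$
There are four cases.

- If $\Lambda$ divides $t$, then $\rho=\alpha_t(\tau)=0$. Also $\alpha_{t+1}(\tau^+)=R$, because some block satisfies clause $j$.
- Otherwise, if $i\ne n_t$, every term is zero.
- If $i=n_t<k$, then $\rho=0$, and the disjunction of the flag and $z_t(j)$ is preserved.
- If $k\le i=n_t<\Lambda$, the identity reads $f+(\Lambda-i-1)f=(\Lambda-i)f$.

Start the stopped process at time $t$ in any stage-0 state. Let $p_x(n)$ be the probability that it is still running and in stage $x$ after $n$ steps. Then
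$$p_2(0)=0,\qquad p_2(n+1)=(1-2\sigma)p_2(n)+\sigma p_1(n),\qquad\sum_np_2(n)=\frac1{8\sigma}.$$

The three tokens follow deterministic trajectories. Let $\bar\alpha_n$ and $\bar\rho_n$ be the averages of $\alpha_{t+n}$ and $\rho(\cdot,\omega_{t+n})$ over these trajectories. The permutation is uniform and independent of the stage process. So the expected contribution of $y$ at age $n$ is
$$\begin{aligned}&-\sigma p_1(n)\bar\alpha_{n+1}+p_2(n)(\bar\rho_n+2\sigma\bar\alpha_{n+1})\\&\qquad=p_2(n)(\bar\rho_n+\bar\alpha_{n+1})-p_2(n+1)\bar\alpha_{n+1}\\&\qquad=p_2(n)c_{t+n}+p_2(n)\bar\alpha_n-p_2(n+1)\bar\alpha_{n+1},\end{aligned}$$
where the last line uses (14).

The last two terms telescope. The process spends half of its expected lifetime in stage 0. Hence every stage-0 state $s$ and every history of length $t$ satisfy
$$\sigma W^\pi(h,s)=\frac12+\frac\sigma{32}\sum_np_2(n)c_{t+n}.\tag{15}$$
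This value does not depend on the tokens that nature inserts.

Since $|y|\le4$, the value in (15) is at most $5/8$, while every other state has $\sigma W^\pi\ge5/8$. Thus (15) equals $\sigma w_t$. The sequence $c_t$ has long-run average $R/\Lambda$, so Lemma 4 proves the claim.

**Step 2: if every assignment violates a $\kappa$ fraction of the clauses, then $g^\star\le\frac12+\frac{(1-\kappa)R}{256\Lambda}$.** Fix any policy. Let $\tau_t(j)$ be the token obtained from $(j,\Lambda,0)$ by reading the letters played before time $t$.

On a reset into time $t$, let nature choose the state
$$\big(0,\ \tau_t(j_1),\ \tau_t(j_2),\ \tau_t(j_3),\ d\big),$$
with $j_1,j_2,j_3,d$ independent and uniform. Draw the initial state in the same way, but give its stage the law $\varpi=(\frac12,\frac14,\frac18,\frac18)$. At every time $t$, a token with clause $j$ then equals $\tau_t(j)$. The stages, clause labels and decoys evolve independently of the actions.

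Call an advance or a reset a *switch*. Given the switch times, the types of the switches are independent fair coins, and $\varpi$ is invariant under a switch.

Now condition also on the types and the initial stage. The symbols displayed between successive switches are independent and uniform. If the current stage is 2, the clause of the third token is uniform and independent of those symbols.

The actions depend only on the observations and private randomness. Therefore, given $(h_t,o_t,a_t)$, the stage has law $\varpi$, and in stage 2 the third clause is uniform.

In both stages 1 and 2, the side bet is evaluated at the token $\tau_{t+1}(o_t)$. Its conditional mean is zero, because $-\frac14\sigma+\frac18\cdot2\sigma=0$. It follows that
$$\mathbb E\,r_t=\frac12+\frac1{256}\,\mathbb E\Big[\frac1J\sum_j\rho(\tau_t(j),\omega_t)\Big],$$
where $\omega_t$ is the letter played at time $t$.

All the tokens $\tau_t(j)$ share one clock. Steps at which a payoff is possible occur in runs of length at most $R$. Each run is immediately preceded by $k$ steps that read a complete assignment. Such steps therefore form at most an $R/\Lambda$ fraction of any initial time interval. At each of them, the average payoff is at most $1-\kappa$.

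This bounds $\underline v_T/T$ for every $T$, and Lemma 1 gives the claim.

**Step 3: putting the results together.** Let $\varepsilon\le\kappa/2048$ and
$$k=\Big\lfloor\frac\kappa{2048\,\sigma\varepsilon}\Big\rfloor\ge\frac\kappa{4096\,\sigma\varepsilon}.$$
The bounds in Steps 1 and 2 differ by
$$\frac{\kappa R}{256\Lambda}\ge\frac\kappa{256(\sigma k+1)}\ge4\varepsilon.$$
An estimate of $g^\star$ within $\varepsilon$ therefore distinguishes the two cases.

A policy satisfying (4) also distinguishes them. Simulate it for $T=\lceil200/(\sigma\varepsilon)\rceil$ steps against the strategy of nature in Step 2, which is explicit for every formula. The expected average rewards in the two cases are separated by at least $2\varepsilon$. So $O(\varepsilon^{-2})$ independent simulations suffice.

For fixed $\sigma$ and $\varepsilon$, the model has size $2^{v/k}\,\mathrm{poly}(v)$ and can be built in time $2^{O(v/k)}\mathrm{poly}(v)$. Take $c_1=c_g\kappa/8192$. Choose $\varepsilon_0\le\kappa/2048$ small enough that the construction takes time at most $2^{c_gv/2}\mathrm{poly}(v)$. An algorithm of either kind in the theorem would then solve the gap problem in time $2^{c_gv/2}\mathrm{poly}(v)$, contradicting Gap-ETH.

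For the ETH statement, we use the PCP theorem of Dinur (2007). It reduces a 3-SAT instance of size $n$, in polynomial time, to an instance with a constant gap $\kappa$ and at most $n'=n\,\mathrm{polylog}(n)$ variables and clauses.

Take $\varepsilon=\kappa/(2048\,\sigma n')$, so that $k=n'$ and $|\mathcal M|=\mathrm{poly}(n)$. Then $|\mathcal M|^{O(\varepsilon^{\beta-1})}=2^{o(n)}$. By the sparsification lemma, ETH rules out this running time for 3-SAT instances of size $n$. ∎
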